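# Beyond the Factor 2/α: Nearly Matching Bounds for k-Dispersion with Parameterised Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-dispersion problem one selects k disjoint groups of p points each, so as to maximise the sum of the distances inside the groups. The classical algorithm for metrics has a factor that tends to 2 as p grows. Under the triangle inequality with parameter α ∈ [0,2], the corresponding bound is 2/α, which is unbounded as α approaches 0.

For every fixed p and ε > 0, we give a randomised polynomial-time algorithm with expected approximation factor

$$\frac{4}{2+\alpha-(2-\alpha)e^{-2}}+\varepsilon .$$

This factor does not depend on p. For small ε it is below 1.397 for metrics and below 2.314 for arbitrary non-negative weights. For fixed α > 0, the same factor is attained for unrestricted p in quasi-polynomial time.

We also prove that, for α < 2, the factor 4/(2+α) − ε is NP-hard for a suitable fixed p. For metrics the two bounds are less than 5% apart. The lower bound is asymptotically exact in two cases: when all distances inside the optimal groups are equal, and when the weights are arbitrary and any number of groups of size at most p is allowed.

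**Keywords:** k-dispersion, diverse grouping, parameterised triangle inequality, approximation algorithms, hardness of approximation

## 1 Introduction

Many applications of dispersion need several diverse sets at once. A search engine fills successive pages of results, and a recommender system distributes items among users. In such settings the groups are small and numerous, and they compete for the same items.

Hassin, Rubinstein and Tamir [16] formalised this as the *k-dispersion* problem. For metrics they gave a matching algorithm whose guarantee tends to 2 as the group size p grows. Sydow [20] analysed that algorithm under the *parameterised triangle inequality* (α-PTI). He obtained the factor 2/α, showed that the analysis is tight, and restricted his attention to k = 1.

For one group of unrestricted size and 0 < α ≤ 1, the factor 2/α is optimal in polynomial time under the Exponential Time Hypothesis (ETH) [14]. The obstacle there is finding a single good group. That obstacle disappears when p is fixed, since all groups can be listed. What remains is the competition between groups, and this article asks how much that competition costs.

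We show that it costs much less than 2/α. The cost stays bounded even without any triangle inequality, and we locate it within a narrow interval for every α.

### 1.1 Contributions

Put

$$R(\alpha)=\frac{4}{2+\alpha-(2-\alpha)e^{-2}},\qquad L(\alpha)=\frac4{2+\alpha}.$$

For every fixed ε > 0 we prove the following.

- For fixed p, arbitrary k and all α ∈ [0,2], there is a randomised polynomial-time (R(α)+ε)-approximation (Section 5.1).
- For fixed α > 0 and arbitrary k and p, the same factor is attainable on n points in time $n^{O(\log n)}$ (Section 5.2).
- For α < 2 and a suitable fixed p, the factor L(α) − ε is NP-hard (Section 5.3).
- The lower bound is asymptotically attained in the two special cases named in the abstract (Section 5.4).

| α | 2/α | upper bound R(α) | lower bound L(α) |
|---|---|---|---|
| 0 | ∞ | 2.314 | 2 |
| 1/2 | 4 | 1.742 | 8/5 |
| 1 (metric) | 2 | 1.397 | 4/3 |
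| 3/2 | 4/3 | 1.166 | 8/7 |

We do not close the gap between L(α) and R(α) for general instances.

## 2 Related Work

### 2.1 Dispersion of a Single Group

Ravi, Rosenkrantz and Tayi [18] gave a 4-approximation for metric Max Sum Dispersion, which was improved to 2 in [16]. Borodin et al. [6] obtained the factor 2 with an added monotone submodular relevance term. Relaxed triangle inequalities are treated in [20, 14].

Abboud et al. [1], building on Barman [5], gave a quasi-polynomial approximation scheme for metrics and k = 1. Our Lemma 3 adapts their sampling idea to α-PTI, to prices on points and to a constant number of groups.

### 2.2 Previous Work on Several Groups

For kp = n, Feo and Khellaf [13] obtained a factor linear in p for arbitrary weights and a factor tending to 2 for metrics. The metric factor in [16] is 2 − 1/⌈p/2⌉. We know of no earlier metric guarantee that stays bounded away from 2 over all fixed p.

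The case p = 3, kp = n is known as *metric triangle packing*. There the guaranteed fraction of the optimum was raised from 2/3 to about 0.668 [7, 21]. Our algorithm guarantees the fraction 0.716 for every fixed p.

### 2.3 Origins of the Techniques

Sampling sets from a configuration linear program, and giving each item to the first set that claims it, is a standard method [17, 9, 2, 11]. In particular, the welfare algorithm of Feige et al. [11] implies the factor 3 for α = 0 and fixed p. For α = 0, our upper bound is essentially a sharper analysis of that rounding.

The additional ingredient here is a rule for refilling the places lost in conflicts. Under this rule, the destroyed pairs still yield, in aggregate, α/2 of their weight.

The lower bound starts from Feige's covering construction [10] and uses its entire coverage curve, as in [12]. Covering instances with sparse intersections were used for clustering problems in [8]. We obtain small intersections by an explicit product construction.

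## 3 The k-Dispersion Problem

The input consists of a set V of n points, a symmetric non-negative rational function d with d(v,v) = 0, and integers k ≥ 1 and p ≥ 2 with kp ≤ n. For P ⊆ V write

$$d(P)=\sum_{\{u,v\}\subseteq P}d(u,v).$$

The task is to find disjoint p-element sets $P_1,\dots,P_k$ maximising $\sum_g d(P_g)$. The optimum is denoted by OPT. A randomised algorithm has factor c if its expected value is at least OPT/c. Running times omit polynomial factors in the bit length of the input.

We use the *configuration program*, which has one variable for each p-element set S:

$$\max\sum_S y_S\,d(S)\quad\text{s.t.}\quad \sum_S y_S=k,\qquad x_v:=\sum_{S\ni v}y_S\le1\ \ (v\in V),\qquad y\ge0. \tag{1}$$

Its value is at least OPT.

## 4 Parameterised Triangle Inequality

**Definition 1 ([20]).** *For α ∈ [0,2], the function d satisfies α-PTI if d(u,z) + d(z,v) ≥ α d(u,v) for all pairwise distinct u, v, z.*

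The case α = 0 imposes no condition, and α = 1 is the usual triangle inequality. We use three elementary facts.

- The property α-PTI implies α′-PTI for α′ ≤ α.
- For α ≤ 1, the inequality also holds when some of the three points coincide.
- If |T| ≥ 2 and z ∉ T, then the mean distance from z to T is at least α/2 times the mean distance between distinct points of T. This follows by averaging the inequality over the pairs in T.

## 5 Approximation Guarantees and Lower Bounds

The longer proofs are in the Appendix.

### 5.1 The Factor R(α) for Fixed Group Size

Figure 1 shows the rounding procedure. The numbers $\kappa_v$ give all points the same probability of being available at a given step. The reserve Z contains each point v with probability proportional to $x_v$, and its expected size equals the expected number of vacant seats.

---

INPUT: A feasible solution y of (1), with k ≥ 3

OUTPUT: k disjoint p-element groups

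Let $\kappa_v=\frac{k-1}{k-x_v}$, $q=(1-\frac1k)^k$, $\eta=k^{-1/3}$ and $N=\lceil(1+\eta)qkp\rceil$.

1. Independently draw sets $S_1,\dots,S_k$ with $\Pr[S_g=S]=y_S/k$, and numbers $U_v$ (v ∈ V) uniform in [0,1].
2. Call v *available at step g* if $v\notin S_1\cup\dots\cup S_{g-1}$ and $U_v\le\kappa_v^{g-1}$. Group g has one seat for each $v\in S_g$. The point v takes that seat if it is available at step g. Let H be the total number of vacant seats.
3. Let $Z=\{v\notin S_1\cup\dots\cup S_k : U_v\le x_v\kappa_v^k\}$.
4. Call the run *balanced* if H ≤ N and |Z| ≤ N. If it is balanced, pad the set of vacant seats and the set Z with dummies to size N each, and match them by a uniformly random bijection. Seat every real point that is matched to a real seat.
5. Fill all remaining seats with arbitrary unused points.

**Fig. 1.** Rounding with a reserve

---

**Lemma 1.** *Let d satisfy α-PTI, where 0 ≤ α ≤ 2, and let y have value Λ in (1). The procedure in Figure 1 returns groups of expected value at least*

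$$\Big(\frac\alpha2+\Big(1-\frac\alpha2\Big)\frac{1-e^{-2}}2-O(k^{-1/3})\Big)\Lambda=\Big(\frac1{R(\alpha)}-O(k^{-1/3})\Big)\Lambda .$$

*The implied constant is independent of n, p and α.*

The proof is in Section 8.1.

**Theorem 1.** *For every fixed p and ε > 0, there is a randomised polynomial-time algorithm for k-dispersion with factor R(α) + ε on all instances satisfying α-PTI, 0 ≤ α ≤ 2. It does not need to know α.*

*Proof.* Choose $k_0=O(\varepsilon^{-3})$ such that Lemma 1 gives the required factor for $k>k_0$. If $k\le k_0$, examine all of the at most $n^{k_0p}$ solutions. Otherwise solve (1), which has at most $n^p$ variables, and round it. ♢

### 5.2 Groups of Unrestricted Size

**Theorem 2.** *For every fixed α ∈ (0,2] and ε > 0, k-dispersion under α-PTI has a randomised (R(α)+ε)-approximation running in time $n^{O(\log n)}$. Here both k and p are part of the input.*

The proof is in Section 8.2. For α ≤ 1 and small ε, a polynomial running time should not be expected, because of the lower bound for k = 1 in [14].

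### 5.3 Lower Bound

**Theorem 3.** *For every rational α ∈ [0,2) and every ε > 0, there are arbitrarily large constants p for which the following two cases of k-dispersion under α-PTI, with kp = n, are NP-hard to distinguish.*

- *All distances are at most 1, and V has a partition into k groups of size p in which all internal distances equal 1.*
- *Every family of disjoint groups of size at most p, of any cardinality, has value at most $\big(\frac{2+\alpha}4+\varepsilon\big)k\binom p2$.*

*Consequently, every factor smaller than L(α) is NP-hard for some fixed p.*

The proof is in Section 8.3.

### 5.4 Two Cases in Which the Lower Bound Is Tight

**Theorem 4.** *For every fixed p, there are deterministic polynomial-time algorithms with the following guarantees.*

*(a) If d satisfies α-PTI and some optimal solution has all its internal distances equal, the value obtained is at least $\big(\frac{2+\alpha}{4}-\frac1p\big)\mathrm{OPT}$.*

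*(b) For arbitrary non-negative weights, the variant allowing any number of disjoint groups of size at most p is approximated within the factor 2.*

*Unless P = NP, neither the fraction (2+α)/4 (for rational α < 2) nor the factor 2 can be replaced by a better constant valid for all large fixed p.*

*Proof.* (a) Guess the common distance ℓ. Start with k empty groups. While m > 0 seats are free, put t = ⌈m/k⌉. Some group has at least t free seats. At least m points of the optimal solution are unused, so some optimal group has at least t unused points. By enumeration we can therefore find a batch of t unused points with pairwise distances at least ℓ, and seat it in one group.

At each step $t^2\ge tm/k\ge(m^2-(m-t)^2)/(2k)$. Hence $\sum t^2\ge kp^2/2$. The fraction of internal pairs lying within a batch is thus at least (p−2)/(2(p−1)) ≥ 1/2 − 1/p.

There are at most k singleton batches, so pairs of singletons form a fraction at most 1/p of the internal pairs. Between any other two batches, the mean distance is at least αℓ/2 by Section 4. The mean internal distance is therefore at least

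$$\ell\Big(\frac\alpha2+\Big(1-\frac\alpha2\Big)\Big(\frac12-\frac1p\Big)-\frac{\alpha}{2p}\Big)=\ell\Big(\frac{2+\alpha}4-\frac1p\Big).$$

(b) This is a deterministic form of the rounding in [17, 2]. Solve (1) over sets of size at most p, without the constraint $\sum y_S=k$. For the set A of unused points, put $\Phi(A)=\sum_S y_S\,d(S\cap A)$. Each pair of points meets sets of total y-weight at most 2, so

$$\sum_S y_S\big(\Phi(A)-\Phi(A\setminus S)\big)\le2\Phi(A)=\sum_S y_S\cdot2d(S\cap A).$$

While Φ(A) > 0, some S therefore has d(S∩A) > 0 and Φ(A) − Φ(A∖S) ≤ 2d(S∩A). Make S∩A a group and continue. The total value is at least Φ(V)/2.

The final assertion follows from Theorem 3, with α = 0 for part (b). ♢

## 6 Practical Applications

### 6.1 Diverse Grouping

For kp = n, Theorem 1 divides a whole population into diverse teams of a fixed size. As observed in [20], the best parameter α of a finite data set can be computed by inspecting all triples. A single bad triple can make α tiny, and the guarantee 2/α then says little. The guarantee R(α) stays below 2.314 whatever the data. The running time, however, limits direct use to small p.

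### 6.2 Result Diversification with Several Lists

Suppose that k disjoint result lists are required. As in [6], score a list P by f(P) + d(P), where the relevance function f is monotone submodular, satisfies f(∅) = 0 and is given by a value oracle.

**Corollary 1.** *For fixed p and ε > 0, this problem under α-PTI has a randomised polynomial-time algorithm with factor max{R(α), e/(e−1)} + ε.*

*Proof.* Proceed as in Theorem 1, with coefficients f(S) + d(S) in (1). Given $S_g$, each of its points takes its seat with probability $(1-1/k)^{g-1}$.

Order $S_g$ and credit each point with its marginal f-value over all its predecessors. These credits sum to $f(S_g)$. By submodularity and monotonicity, the f-value of the final group is at least the total credit of the points seated in step 2. The average of $(1-1/k)^{g-1}$ over g is 1 − q ≥ 1 − 1/e. Lemma 1 handles the distance term. ♢

## 7 Conclusions and Future Work

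For groups of fixed size, the worst-case approximability of k-dispersion lies between L(α) and R(α). For α > 0, the upper bound extends to all group sizes in quasi-polynomial time. The unbounded growth of 2/α thus comes from the search for one large group, and not from conflicts between groups.

We conjecture that L(α) is the true threshold. The term $e^{-2}$ appears because sampling stops after k sets. Further samples would have to be packed into the vacant seats. Theorem 4(a) carries out such a packing when the optimal distances are equal, but we do not know how to do it without loss in general.

## 8 Appendix: Proofs

### 8.1 Proof of Lemma 1 from Section 5.1

All implied constants are absolute, so we may assume that k is large. Write $y_{uv}=\sum_{S\supseteq\{u,v\}}y_S$. Then $\sum_u y_{uv}=px_v\le p$. The numbers $\mu(z)=x_z/(kp)$ form a probability distribution on V.

For every set W of one or two points,

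$$\Pr[S_1\cap W=\emptyset]\prod_{z\in W}\kappa_z\ \ge\ 1-\frac{|W|}k . \tag{2}$$

For one point this is an equality. For W = {u,v}, the left side is at least

$$\Big(1-\frac{x_u+x_v}k\Big)\kappa_u\kappa_v=\Big(1-\frac1k\Big)^2\Big(1-\frac{x_ux_v}{(k-x_u)(k-x_v)}\Big)\ge1-\frac2k .$$

In particular, each point is available at step g with probability $(1-1/k)^{g-1}$, and $\Pr[z\in Z]=qx_z$. It follows that E H = E|Z| = qkp.

**A random pair of seats.** Choose g uniformly. Then choose an ordered pair (u,v) of distinct points of $S=S_g$ uniformly, and put ω = (g,S,u,v). Each of u and v has distribution μ, and g is independent of (S,u,v). Let

$$D=\mathrm E\,d(u,v)=\Lambda\Big/\Big(k\tbinom p2\Big).$$

If u′ and v′ are the final occupants of the two seats, then the expected output value is $k\binom p2\,\mathrm E\,d(u',v')$.

Given ω, each of u and v is available at step g with probability $s=(1-1/k)^{g-1}$. Let r = r(ω) be the probability that both are available. By (2), $r\ge(1-2/k)^{g-1}$. Hence

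$$\mathrm E[r\,d(u,v)]\ge\frac{1-(1-2/k)^k}2\,D\ge\frac{1-e^{-2}}2\,D. \tag{3}$$

To measure the dependence between a point z and the two seats, put

$$\xi(z)=\mathbf 1[z\in S]+y_{zu}+y_{zv}.$$

From $x_z\le1$ and $\sum_u y_{uv}\le p$ we get

$$\sum_z\mu(z)\xi(z)\le\frac3k\ \text{ for every }\omega,\qquad \mathrm E_\omega\,\xi(z)\le\frac3k\ \text{ for every }z. \tag{4}$$

**Lemma 2.** *Fix ω and a set W of one or two points. Let F be an event determined by the availability of u and v at step g. Then*

$$\Pr[F,\ W\subseteq Z,\ \text{balanced}\mid\omega]\ \ge\ \Big(\Pr[F\mid\omega]-\sum_{z\in W}\xi(z)-O(\eta)\Big)\prod_{z\in W}qx_z .$$

*Proof.* The claim is trivial if W meets S, or if $x_z=0$ for some z ∈ W. Otherwise (2) gives

$$\Pr[W\subseteq Z\mid\omega]\ge(1-|W|/k)^k\prod_{z\in W}x_z\ge(1-O(1/k))\prod_{z\in W}qx_z. \tag{5}$$

We generate a run conditioned on ω and on W ⊆ Z by modifying an unconditioned run.

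- Replace $S_g$ by S.
- Redraw every other $S_h$ that meets W from the distribution conditioned on missing W.
- Redraw $U_z$, for z ∈ W, uniformly in $[0,x_z\kappa_z^k]$.

The expected number of replaced sets is at most 3.

The availability of u or v at step g can change only if some earlier set is redrawn and its old or new value meets {u,v}. This has probability at most

$$\sum_{z\in W}(y_{zu}+y_{zv})+k\cdot\frac2k\cdot\frac{2/k}{1-2/k}=\sum_{z\in W}\xi(z)+O(1/k). \tag{6}$$

It remains to control balance. Whether a point w is seated in step 2, and whether it lies in Z, depend only on $U_w$ and on which sampled sets contain w. Replacing one set therefore changes H and |Z| by at most 2p each. Replacing one $U_w$ changes each by at most 1.

In the unconditioned run, given the sets, both quantities have variance at most kp. By the Efron–Stein inequality, their conditional means have variance O(kp²). Chebyshev's inequality shows that either quantity exceeds (1+η/2)qkp with probability O(1/(η²k)) = O(η).

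The modification changes either quantity by O(p) in expected absolute value. By Markov's inequality, the change exceeds ηqkp/2 with probability O(1/(ηk)). The conditioned run is thus balanced with probability 1 − O(η). Together with (5) and (6), this proves the lemma. ♢

In a balanced run, a given vacant seat receives a given point of Z in step 4 with probability 1/N. Two given vacant seats receive two given distinct points with probability at least 1/N². Also $qx_z/N\ge(1-O(\eta))\mu(z)$. Below, δ = O(η) is chosen large enough to absorb these errors and the error in Lemma 2. We split E d(u′,v′) into three cases.

**Both points are available.** The contribution is E[r d(u,v)].

**Exactly one point is available.** Each of the two possibilities has conditional probability s − r. Put $\varphi(z)=\max\{0,\,s-r-\xi(z)-\delta\}$, which vanishes on S. By Lemma 2, the contribution given ω is at least

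$$X=\sum_z\mu(z)\varphi(z)\big(d(u,z)+d(v,z)\big).$$

We bound X in two ways. First, apply α-PTI to the pair u, v, and use the first part of (4):

$$X\ge\alpha\,d(u,v)\,(s-r-O(\eta)). \tag{7}$$

Second, let (a,b) be a copy of (u,v) independent of ω. Both a and b have distribution μ. For t ∈ {u,v}, α-PTI applied to the pair a, b gives

$$\sum_z\mu(z)\varphi(z)d(t,z)=\tfrac12\mathrm E_{a,b}\big[\varphi(a)d(t,a)+\varphi(b)d(t,b)\big]\ge\tfrac\alpha2\,\mathrm E_{a,b}\big[\min\{\varphi(a),\varphi(b)\}\,d(a,b)\big].$$

The three points are distinct whenever the minimum is positive. The minimum is at least s − r − δ − ξ(a) − ξ(b). Sum over t, average over ω and use the second part of (4):

$$\mathrm E X\ge\alpha D\,(\mathrm E[s-r]-O(\eta)). \tag{8}$$

The mean of (7) and (8) gives

$$\mathrm EX\ge\tfrac\alpha2\mathrm E[(s-r)d(u,v)]+\tfrac\alpha2D\,\mathrm E[s-r]-O(\eta)D .$$

**Neither point is available.** This has conditional probability 1 − 2s + r. By Lemma 2 and (4), the contribution is at least

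$$\max\{0,\ \mathrm E[1-2s+r]-O(\eta)\}\sum_{z,z'}\mu(z)\mu(z')d(z,z').$$

Let z have distribution μ, independently of (a,b). Since μ({a,b}) ≤ 1/k, the last sum equals

$$\tfrac12\mathrm E[d(a,z)+d(b,z)]\ge\tfrac\alpha2(1-1/k)D.$$

The contribution is therefore at least $\frac\alpha2D\,\mathrm E[1-2s+r]-O(\eta)D$.

**Summation.** The number s depends only on g, so E[s d(u,v)] = D·E s. Adding the three cases gives

$$\mathrm E\,d(u',v')\ge\Big(1-\frac\alpha2\Big)\mathrm E[r\,d(u,v)]+\frac\alpha2D-O(\eta)D .$$

Inequality (3) completes the proof. ♢

### 8.2 Proof of Theorem 2 from Section 5.2

Let $d_{\max}$ be the largest distance, which we may assume is positive. Then $d_{\max}\le\mathrm{OPT}\le n^2d_{\max}$.

Adding $\varepsilon d_{\max}/n^2$ to all distances between distinct points preserves α-PTI. It changes the value of every solution by at most ε·OPT. We may thus assume that these distances are positive. At the end, ε is rescaled by a constant.

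**Lemma 3.** *Fix α, θ ∈ (0,1] and an integer r ≥ 1. Let d satisfy α-PTI and let p ≥ 1/(αθ). Given prices $b_v\ge0$, one can find, deterministically in time $n^{O(\log n)}$, disjoint p-element sets $P_1,\dots,P_r$ such that*

$$\sum_g\big(d(P_g)-b(P_g)\big)\ge\sum_g\big((1-16\theta)d(O_g)-b(O_g)\big)$$

*for all disjoint p-element sets $O_1,\dots,O_r$. Here $b(P)=\sum_{v\in P}b_v$.*

*Proof.* **Describing one group.** Consider a p-element set O. Choose c ∈ O minimising $M=\sum_{o\in O}d(c,o)$, so that M ≤ 2d(O)/p.

Choose τ with M/p ≤ τ ≤ 2M/p. It can be taken of the form $2^jd(c,w)/p$ with w ∈ V and $0\le j\le\lceil\log_2p\rceil$, so there are polynomially many candidates. Put ρ(v) = d(v,c) + τ. Then

$$\sum_{o\in O}\rho(o)\le2p\tau,\qquad p^2\tau\le4d(O). \tag{9}$$

Consider a trial that picks o ∈ O with probability ρ(o)/(2pτ), and picks nothing with the remaining probability. For v ∈ V, let $Y_v=2p\tau\,d(v,o)/\rho(o)$, with $Y_v=0$ if nothing is picked. Then $\mathrm EY_v=\sum_{o\in O}d(v,o)$. Since d(v,o) ≤ (d(v,c)+d(c,o))/α, we have $0\le Y_v\le2p\rho(v)/\alpha$.

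By Hoeffding's inequality and a union bound, some sequence of $\lceil2\ln(3n)/(\alpha\theta)^2\rceil$ trials has empirical means h(v) satisfying

$$\Big|h(v)-\sum_{o\in O}d(v,o)\Big|\le\theta p\rho(v)\qquad(v\in V). \tag{10}$$

**The linear program.** Enumerate c, τ and the sequence of trials for each of the r groups. There are $n^{O(\log n)}$ choices. For each choice, maximise

$$\sum_{g,v}\big(\tfrac12h_g(v)-b_v\big)x_{gv}$$

over x ≥ 0, subject to the following constraints for all g and v:

$$\sum_g x_{gv}\le1,\qquad\sum_v x_{gv}=p,\qquad\sum_v\rho_g(v)x_{gv}\le2p\tau_g,$$

$$\sum_u d(v,u)x_{gu}\ge h_g(v)-\theta p\rho_g(v).$$

Define

$$\Psi(x)=\sum_g\Big(\frac12\sum_{u,v}d(u,v)x_{gu}x_{gv}-\sum_vb_vx_{gv}-\frac1\alpha\sum_v\rho_g(v)x_{gv}(1-x_{gv})\Big).$$

Consider the choice that describes $O_1,\dots,O_r$. By (9) and (10), their indicator vectors are feasible, with objective at least $\sum_g(d(O_g)-b(O_g)-\theta p^2\tau_g)$.

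For any feasible x, the distance term of group g in Ψ is at least $\frac12\sum_vh_g(v)x_{gv}-\theta p^2\tau_g$. The last subtracted term is at most $2p\tau_g/\alpha\le2\theta p^2\tau_g$. An optimal x therefore satisfies

$$\Psi(x)\ge\sum_g\big(d(O_g)-b(O_g)-4\theta p^2\tau_g\big)\ge\sum_g\big((1-16\theta)d(O_g)-b(O_g)\big).$$

**Rounding.** We apply pipage rounding [3], retaining only non-negativity and the first two families of constraints. The fractional coordinates form a bipartite graph between groups and points, in which no group has degree one. If this graph has an edge, it contains a simple cycle, or a simple path whose ends are points of degree one.

Alternately add and subtract a number t along this cycle or path. This remains feasible in both directions until some coordinate becomes integral. In each affected group, exactly two coordinates u and v change, with opposite signs. That group contributes

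$$-d(u,v)+\big(\rho_g(u)+\rho_g(v)\big)/\alpha\ge0$$

to the coefficient of t² in Ψ. So Ψ is convex in t, and moving to one of the two endpoints does not decrease it.

After at most rn steps x is integral, and then Ψ equals $\sum_g(d(P_g)-b(P_g))$. Return the best result over all choices. ♢

To prove the theorem, use Lemma 3 with parameter min{α,1} and θ = ε/16. If p is below the constant required there, apply Theorem 1. If $k\le k_0$, apply Lemma 3 with r = k and zero prices.

In the remaining case, Lemma 1 shows that it suffices to find a solution of (1) with value at least (1−ε)²OPT. For a number z, consider the dual system

$$k\lambda+b(V)\le z,\qquad b\ge0,\qquad\lambda+b(S)\ge d(S)\quad(|S|=p).$$

Run the ellipsoid method [15]. At a point satisfying the first two conditions, test the constraint of the set returned by Lemma 3 with r = 1. If that constraint holds, then λ + b(O) ≥ (1−ε)d(O) for every p-element set O. Summing over the optimal groups gives z ≥ (1−ε)OPT.

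For z < (1−ε)OPT, a violated constraint is therefore found at every step. The method ends with polynomially many constraints that are jointly infeasible. Restrict (1) to the corresponding sets, adding k disjoint p-element sets to ensure feasibility. By duality, the restricted program has value greater than z.

Finally, try a geometric sequence of values z, with ratio 1 − ε, covering $[(1-\varepsilon)^2d_{\max},\,n^2d_{\max}]$. The best solution found has value at least (1−ε)²OPT. ♢

### 8.3 Proof of Theorem 3 from Section 5.3

A *Label Cover* instance consists of a simple bipartite graph with sides A and B, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{uw}:\Sigma_A\to\Sigma_B$ for each edge uw. A labelling satisfies uw if $\pi_{uw}$ maps the label of u to the label of w.

We use the following consequence of the PCP theorem [4] and parallel repetition [19], in the regular form given in [10].

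> For every δ > 0, it is NP-hard to distinguish satisfiable instances from instances in which every labelling satisfies at most a δ fraction of the edges. This holds for biregular graphs whose degrees $\Delta_A,\Delta_B\ge2$ and alphabet sizes are constants depending only on δ.

**Construction.** Take δ > 0 small, and let Γ denote neighbourhoods in the graph. Put

$$\Delta=\Delta_B|\Sigma_A|,\qquad\theta=\sqrt\delta/\Delta,\qquad N=\big\lceil(\Delta/\theta)^2/\sqrt\delta\,\big\rceil .$$

The points are all triples (w,h,φ), where w ∈ B, $h:\Sigma_B\to\Gamma(w)$ and $\varphi:\Gamma(w)\times\Sigma_A\to\{1,\dots,N\}$. For u ∈ A, $a\in\Sigma_A$ and 1 ≤ i ≤ N, define the *block*

$$C(u,a,i)=\{(w,h,\varphi): w\in\Gamma(u),\ h(\pi_{uw}(a))=u,\ \varphi(u,a)=i\}.$$

Direct counting gives the following properties.

- Every block has size $p=\Delta_A\Delta_B^{|\Sigma_B|-1}N^{\Delta-1}$, which is a constant and is at least N.
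- The number of points is n = kp, where k = N|A|.
- Each point lies in at most Δ blocks.
- Two blocks with different indices share at most p/N points.

Two distinct points have distance 1 if they lie in a common block, and distance α/2 otherwise. Any two such distances sum to at least α, so α-PTI holds.

**Satisfiable instances.** Take a satisfying labelling $(a_u),(b_w)$, and the k blocks $C(u,a_u,i)$. The point (w,h,φ) lies in exactly one of them, namely the one with $u=h(b_w)$ and $i=\varphi(u,a_u)$. These blocks form the required partition.

From now on, assume that every labelling satisfies at most a δ fraction of the edges.

**Lemma 4.** *Any βk blocks cover at most $(1-e^{-\beta}+\sqrt{\delta\beta})\,n$ points.*

*Proof.* Let $t_{ua}$ be the fraction of indices i for which C(u,a,i) is chosen, and put $\ell_u=\sum_at_{ua}$. Expectations below are over a uniformly random edge uw. By biregularity each endpoint is uniform on its side, so $\mathrm E\,\ell_u=\beta$. Define

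$$\sigma_{uwb}=1-\prod_{a:\,\pi_{uw}(a)=b}(1-t_{ua}),\qquad\nu_{wb}=\frac1{\Delta_B}\sum_{u\in\Gamma(w)}\sigma_{uwb}.$$

Then $\sigma_{uwb}\le\sum_{a:\pi_{uw}(a)=b}t_{ua}$, and so $\lambda_w=\sum_b\nu_{wb}$ satisfies $\mathrm E\,\lambda_w\le\beta$.

For a uniformly random point with first coordinate w, all values of h and φ are independent. The uncovered fraction of these points is therefore exactly $\prod_b(1-\nu_{wb})$.

Let b(w) maximise $\nu_{wb}$, and put $m_w=\nu_{wb(w)}$. Give w the label b(w). Give u the label a with probability $t_{ua}/\ell_u$, or an arbitrary label if $\ell_u=0$. Writing $\sigma=\sigma_{uwb(w)}$, the edge uw is satisfied with probability at least $\sigma/\ell_u$, where 0/0 is read as 0. Hence $\mathrm E[\sigma/\ell_u]\le\delta$. By the Cauchy–Schwarz inequality and σ ≤ 1,

$$(\mathrm E\,m_w)^2=(\mathrm E\,\sigma)^2\le\mathrm E[\ell_u]\,\mathrm E[\sigma^2/\ell_u]\le\beta\delta .$$

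If $m_w<1$, then $1-\nu\ge e^{-\nu/(1-\nu)}$ gives

$$\prod_b(1-\nu_{wb})\ge e^{-\lambda_w/(1-m_w)}\ge e^{-\lambda_w}-m_w .$$

The second step uses the weighted AM–GM inequality $z\le(1-m)z^{1/(1-m)}+m$. For $m_w=1$ the resulting bound is trivial. Averaging over w and applying Jensen's inequality shows that the uncovered fraction is at least $e^{-\beta}-\sqrt{\delta\beta}$. ♢

**Lemma 5.** *Assign each point to at most one block containing it, and let $n_C$ be the number of points assigned to C. Then $\sum_Cn_C^2\le(\frac12+4\sqrt\delta)\,np$.*

*Proof.* Fix x ∈ (0,1], and suppose that exactly βk blocks have $n_C>xp$. Then β ≤ 1/x, and Lemma 4 gives

$$\sum_C\max\{0,n_C-xp\}\le n\big(1-e^{-\beta}-x\beta+\sqrt{\delta/x}\big)\le n\big(1-x+x\ln x+\sqrt{\delta/x}\big).$$

Since $n_C\le p$,

$$\sum_Cn_C^2=2p\int_0^1\sum_C\max\{0,n_C-xp\}\,dx\le2pn\Big(\frac14+2\sqrt\delta\Big).\qquad ♢$$

**Counting pairs at distance 1.** Consider any family of disjoint groups of size at most p. Call a block *heavy* for a group P if it contains at least θp points of P. Call a point of P *ambiguous* if it lies in two blocks that are heavy for P.

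At most Δ|P|/(θp) blocks are heavy for P, and any two of them share at most p/N points. The number of ambiguous points of P is therefore at most

$$\Big(\frac{\Delta|P|}{\theta p}\Big)^2\frac pN\le\sqrt\delta\,|P| .$$

Assign every point that lies in exactly one block heavy for its group to that block. Each ordered pair at distance 1 inside a group is of at least one of three kinds.

- **Its points share a block that is not heavy.** There are at most $n\Delta\theta p=\sqrt\delta\,np$ such pairs.
- **One of its points is ambiguous.** There are at most $2\sqrt\delta\,np$ such pairs.
- **Both points are assigned to the same block.** By Lemma 5, there are at most $(\frac12+4\sqrt\delta)np$ such pairs.

Since $p\ge N\ge1/\sqrt\delta$, at most $(\frac12+O(\sqrt\delta))\,k\binom p2$ unordered internal pairs have distance 1. The total number of internal pairs is at most $n(p-1)/2=k\binom p2$. The value of the family is thus at most

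$$\Big(\frac\alpha2+\Big(1-\frac\alpha2\Big)\Big(\frac12+O(\sqrt\delta)\Big)\Big)k\binom p2=\Big(\frac{2+\alpha}4+O(\sqrt\delta)\Big)k\binom p2 .$$

The reduction is deterministic and runs in polynomial time for fixed δ. Taking δ small enough makes the error at most ε and p as large as desired. ♢
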